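# Scheduling Arrivals using Copositive Cones: A Proof by Completing the Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Lee, Teo and Zheng formulated single-server appointment scheduling, with nonnegative service durations of known first and second moments, as a copositive program. We give a short proof that this formulation is exact when the moments lie in the interior of the feasible moment set. The proof consists of a summation by parts, a completion of the square and one separating hyperplane. It uses neither completely positive decompositions nor conic duality.

For arbitrary feasible moments, the same proof shows that the program computes the worst case over distributions whose moments converge to the prescribed ones. A supplementary argument gives exactness whenever some distribution with the prescribed moments makes all durations positive with positive probability. An example with six patients shows that feasibility of the moments alone is not enough.

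## 1 Introduction

Clinics, operating theaters and many other service facilities control congestion by telling their customers when to come. The planner must fix these times before the service durations are known, and often has only estimates of their means and covariances. Kong et al. (2013) proposed to choose the schedule that performs best against the worst distribution consistent with these estimates. Their central result, Theorem 3, identifies this min-max problem with a single copositive program.¹

Their proof passes through a second conic program. The service durations and an optimal network flow are first lifted to a completely positive matrix. An optimal matrix is then decomposed into rank one terms, from which a sequence of distributions is recovered. Finally, the copositive program is obtained by conic duality, under a Slater condition that is assumed.

This raises the question addressed here: can one pass from the queue to the copositive program directly?

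¹ Theorem numbers, and our comments on hypotheses, refer to the preprint version of that paper.

### 1.1 Contributions

We show that the waiting times themselves certify copositivity. For an explicit choice of multipliers with one parameter $\rho>0$, the copositive constraint says precisely that a quadratic function of the service durations dominates

$$
\text{total waiting cost}+\frac{1}{4\rho}\,(\text{sum of squared waiting times, including overtime}).
$$

This follows from one identity, equation (6) below. The expectation of the extra term vanishes as $\rho\to\infty$, and a separating hyperplane supplies the quadratic function. The complete proof is in Section 4.1. The only outside facts it uses are the separation theorem and the continuity of a finite concave function on the interior of its domain.

The argument gives the theorem of Kong et al. for interior moments, which is the Slater condition for the moment constraints. It also determines the value of the copositive program for all feasible moments (Theorem 1). Their completely positive formulation follows as a corollary under the same interior condition.

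Section 5 examines the hypotheses and is not needed for the main proof. We show that the interior condition can be weakened to a positivity condition that allows singular covariance matrices. We also show that it cannot simply be dropped, and that the minimum in the copositive program must be read as an infimum.

## 2 Literature Review

The network flow model and the copositive program studied here are due to Kong et al. (2013). The linear programming treatment of waiting times appears earlier in Denton & Gupta (2003). The exactness proof of Kong et al. rests on the cross moment model of Natarajan et al. (2011), which builds on the decomposition argument of Burer (2009).

Later work on related models also goes through completely positive matrices; see Xu & Burer (2018) and Unluturk et al. (2026). Hanasusanto & Kuhn (2018), who study Wasserstein balls, obtain a copositive upper bound by a direct Lagrangian argument. They turn to the completely positive dual to establish tightness.

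Two of our ingredients are classical. Bounding an expectation by the best dominating polynomial is the duality theory of moment problems (cf. Isii (1962), Shapiro (2001)). We reprove the case that we need. Enforcing linear equations through a large multiple of their squared residuals goes back to Finsler (1937) and Debreu (1952), and was applied to copositive programs by Arima et al. (2014).

The closest work in method is Cifuentes et al. (2023). They use squared residuals to construct nearly optimal copositive solutions for mixed binary quadratic programs, and so reprove Burer's theorem when the feasible region is bounded or the objective is convex. Their construction relies on a separate local stability theorem. In our problem the durations are unbounded and the objective is bilinear. Our contribution is to complete the square around the waiting time vector, which evaluates the penalized problem exactly and makes a stability analysis unnecessary.

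## 3 The Model

We keep the setting of Kong et al.: one doctor serves $n$ punctual patients in a fixed order. Let $s_j$ be the interval allocated to patient $j$, let $\xi_j\ge0$ be the realized service duration, and put $c=\xi-s$. Define

$$
W_0=0,\qquad W_j=\max\{0,\;W_{j-1}+c_j\},\quad j=1,\dots,n. \tag{1}
$$

For $j<n$, $W_j$ is the waiting time of patient $j+1$, and $W_n$ is the overtime. (Our index is one less than theirs.) With $W=(W_1,\dots,W_n)^T$ and weights $w\in\mathbb R^n_+$, the total cost is

$$
f(s,\xi)=w^TW .
$$

Kong et al. state their theorem for $w=\mathbf 1$. Writing $\|\cdot\|$ for the Euclidean norm, we get from (1) that

$$
0\le W_j\le\|c\|_1,\qquad\text{and hence}\qquad \|W\|^2\le n^2\|\xi-s\|^2. \tag{2}
$$

For a nonnegative, square integrable random vector $U$, let $m(U)=(\mathbb E[U],\mathbb E[UU^T])$. The set $\mathcal M$ of all such pairs is a convex subset of $\mathbb R^n\times\mathcal S_n$, where $\mathcal S_n$ denotes the symmetric matrices. We fix $m=(\mu,\Sigma)\in\mathcal M$ and call $U$ *admissible* if $m(U)=m$. For $m'\in\mathcal M$, the worst case expected cost is

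$$
Z_P(s,m')=\sup\{\mathbb E[f(s,U)]:\ m(U)=m'\},
$$

and we write $Z_P(s)=Z_P(s,m)$. If the moments need only be matched in the limit, the worst case becomes

$$
\bar Z_P(s)=\lim_{\eta\downarrow0}\ \sup\{Z_P(s,m'):\ m'\in\mathcal M,\ \|m'-m\|\le\eta\}.
$$

These quantities are finite by (2).

The planner minimizes $Z_P(s)$ over a nonempty compact set $\Omega$, typically $\Omega=\{s\ge0:\sum_j s_j\le T\}$. The minimum is attained, because $f$ is Lipschitz in $s$ uniformly in $\xi$.

## 4 Copositive Cone Programming

### 4.1 The Formulation and its Proof

#### 4.1.1 Second Stage Problem

For $y,z\in\mathbb R^n_+$, define the net outflows $b=(b_1,\dots,b_n)^T$ by

$$
b_j=y_j-y_{j+1}+z_j,\qquad y_{n+1}=0 .
$$

The network flow problem of Kong et al. maximizes $c^Ty$ subject to $b=w$. We need to understand the flows for every supply vector, not only for $w$.

**Proposition 1** *For all $y,z\ge0$ we have $c^Ty\le W^Tb$. For every $p\in\mathbb R^n_+$, equality holds for some $y,z\ge0$ with $b=p$.*

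**Proof.** Let $d_j=W_j-W_{j-1}-c_j$ be the doctor's idle time. By (1), $d_j\ge0$ and $d_jW_j=0$. Summation by parts gives

$$
W^Tb-c^Ty=\sum_{j=1}^n(d_jy_j+W_jz_j)\ge0 .
$$

For equality, proceed from $j=n$ down to $j=1$. Set $(y_j,z_j)=(p_j+y_{j+1},0)$ if $W_j>0$, and $(y_j,z_j)=(0,p_j+y_{j+1})$ otherwise. Then $b=p$ and every term of the sum vanishes. ∎

#### 4.1.2 The Copositive Constraint

A symmetric matrix $H$ is *copositive*, written $H\succeq_{co}0$, if $x^THx\ge0$ for all $x\ge0$. Define $g_j\in\mathbb R^{2n}$ by $g_j^T\binom yz=-b_j$, and let $J=\binom{I_n}{O_n}$. For $\alpha\in\mathbb R$, $\beta,u,v\in\mathbb R^n$ and $\Gamma\in\mathcal S_n$, put $h=Js-\sum_ju_jg_j$ and

$$
H=\begin{pmatrix}
\alpha+\sum_j(v_jw_j^2-u_jw_j)&\beta^T/2&h^T/2\\
\beta/2&\Gamma&-J^T/2\\
h/2&-J/2&-\sum_jv_jg_jg_j^T
\end{pmatrix}.
$$

The copositive program is

$$
(S^2)\qquad Z_{S^2}=\inf_{s\in\Omega}Z_D(s),\qquad
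Z_D(s)=\inf_{\alpha,\beta,\Gamma,u,v}\{\Sigma\bullet\Gamma+\mu^T\beta+\alpha:\ H\succeq_{co}0\},
$$

where $\bullet$ is the trace inner product. For $w=\mathbf 1$ this is the program of Kong et al.

We identify $(\alpha,\beta,\Gamma)$ with the quadratic $q(\xi)=\alpha+\beta^T\xi+\xi^T\Gamma\xi$. The objective is then $\mathbb E[q(U)]$ for any admissible $U$. The quadratic form of $H$ at the vector $(1,\xi,y,z)$ equals

$$
Q=q(\xi)-c^Ty+\sum_{j=1}^n\big[u_j(b_j-w_j)-v_j(b_j^2-w_j^2)\big]. \tag{3}
$$

By homogeneity and continuity, $H\succeq_{co}0$ if and only if $Q\ge0$ for all $\xi,y,z\ge0$.

From now on $s$ is fixed, and $q\ge f$ means that $q(\xi)\ge f(s,\xi)$ for all $\xi\ge0$.

**Proposition 2**

*(a) If $H\succeq_{co}0$, then $q\ge f$.*

*(b) Let $\rho>0$, $u=-2\rho w$ and $v=-\rho\mathbf 1$. Then $H\succeq_{co}0$ if and only if*

$$
q(\xi)\ge f(s,\xi)+\frac{\|W\|^2}{4\rho}\qquad\text{for all }\xi\ge0. \tag{4}
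$$

**Proof.** (a) At the flow of Proposition 1 with $p=w$, equation (3) reads $Q=q(\xi)-f(s,\xi)$.

(b) With these multipliers, (3) becomes

$$
Q=q(\xi)-c^Ty+\rho\|b-w\|^2. \tag{5}
$$

Since $f=w^TW$, completing the square gives

$$
Q=\Big[q-f-\frac{\|W\|^2}{4\rho}\Big]+\Big[W^Tb-c^Ty\Big]+\rho\,\Big\|b-w-\frac{W}{2\rho}\Big\|^2. \tag{6}
$$

By Proposition 1, the last two terms are nonnegative, and both vanish at the flow with $p=w+W/(2\rho)$. So the minimum of $Q$ over $y,z\ge0$ is the first bracket. ∎

**Proposition 3** *For any admissible $U$, we have $Z_D(s)=\inf\{\mathbb E[q(U)]:\ q\text{ quadratic},\ q\ge f\}$.*

**Proof.** The inequality "$\ge$" is Proposition 2(a). Conversely, let $q\ge f$. By (2), the quadratic $q(\xi)+\frac{n^2}{4\rho}\|\xi-s\|^2$ satisfies (4). Hence

$$
Z_D(s)\le\mathbb E[q(U)]+\frac{n^2}{4\rho}\,\mathbb E\|U-s\|^2 ,
$$

and we let $\rho\to\infty$. ∎

#### 4.1.3 First Stage Problem

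We can now prove the main result.

**Theorem 1** *For every $(\mu,\Sigma)\in\mathcal M$ and every $s$, we have $Z_D(s)=\bar Z_P(s)$. If $(\mu,\Sigma)$ lies in the interior of $\mathcal M$, then $Z_D(s)=Z_P(s)$ for every $s$, and therefore*

$$
\min_{s\in\Omega}\ \sup_{U\text{ admissible}}\mathbb E[f(s,U)]=Z_{S^2}. \tag{7}
$$

**Proof.** Quadratics $q$ correspond to affine functions $L$ of the moments through $L(m(U))=\mathbb E[q(U)]$.

*Step 1: $\bar Z_P(s)\le Z_D(s)$.* If $q\ge f$, then $Z_P(s,m')\le L(m')$ for all $m'\in\mathcal M$. Letting $m'\to m$ gives $\bar Z_P(s)\le L(m)$. Now apply Proposition 3.

*Step 2: $Z_D(s)\le\bar Z_P(s)$.* Let $\tau>\bar Z_P(s)$. The set

$$
\mathcal K=\{(m(U),\theta):\ U\ge0\text{ square integrable},\ \theta\le\mathbb E[f(s,U)]\}
$$

is convex, since distributions can be mixed. Its closure does not contain $(m,\tau)$. By separation, there are an affine function $L$ and a scalar $\kappa$ such that

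$$
\kappa\theta\le L(m')\ \text{ for all }(m',\theta)\in\mathcal K,\qquad L(m)<\kappa\tau .
$$

The set $\mathcal K$ contains a point $(m,\theta)$ with $\theta<\tau$. So $\kappa>0$, and we may take $\kappa=1$. Choosing $U$ to be the constant $\xi$ shows that $q(\xi)\ge f(s,\xi)$. Proposition 3 then gives $Z_D(s)\le L(m)<\tau$.

*Step 3: interior moments.* The function $Z_P(s,\cdot)$ is finite and concave on $\mathcal M$, again by mixing. It is therefore continuous on the interior of $\mathcal M$, so that $\bar Z_P(s)=Z_P(s)$ there. Minimizing over $s$ gives (7). ∎

**Remark 1** Kong et al. assume that the moments are feasible, and that Slater's condition holds. The constraints of $(S^2)$ do not involve the moments, so Slater's condition restricts the moments only when it is imposed on the completely positive side. There it requires $\begin{pmatrix}1&\mu^T\\ \mu&\Sigma\end{pmatrix}$ to be an interior point of the completely positive cone. This is our interior condition, because that cone is the closure of the convex cone generated by the moment matrices, and a convex set has the same interior as its closure.

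Their limiting argument matches the moments only asymptotically, and so concerns $\bar Z_P$. Theorem 1 proves that version for all feasible moments. Example 1 below shows that $\bar Z_P$ and $Z_P$ can differ.

### 4.2 Extensions

#### 4.2.1 The Completely Positive Program

A matrix is *completely positive* if it is a finite sum of matrices $xx^T$ with $x\ge0$. Theorem 2 of Kong et al. concerns the value $Z_C(s)$ of maximizing $J\bullet X-s^TJ^T\bar x$ over completely positive matrices

$$
M=\begin{pmatrix}1&\mu^T&\bar x^T\\ \mu&\Sigma&X^T\\ \bar x&X&Y\end{pmatrix}
\quad\text{with}\quad g_j^T\bar x=-w_j,\quad g_j^TYg_j=w_j^2,\quad j=1,\dots,n .
$$

That theorem is now a consequence of the copositive one.

**Corollary 1** *We always have $Z_P(s)\le Z_C(s)\le Z_D(s)$. For interior moments, the three values coincide.*

**Proof.** Let $U$ be admissible, and let $(y,z)$ be the flow of Proposition 1 with $p=w$. This flow is a Borel function of $U$ with finitely many values. The second moment matrix of $(1,U,y,z)$ is completely positive, since that cone is closed and convex. It is feasible and has objective value $\mathbb E[f(s,U)]$.

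If $M$ is feasible and $H\succeq_{co}0$, then

$$
0\le H\bullet M=(\Sigma\bullet\Gamma+\mu^T\beta+\alpha)-(J\bullet X-s^TJ^T\bar x).
$$

This proves both inequalities, and Theorem 1 gives the last claim. ∎

#### 4.2.2 Other Second Stage Problems

Suppose instead that $f=\max\{c^Ty:\ By=w,\ y\ge0\}$, where $B$ has full row rank and the feasible region is nonempty and bounded. Define $H$ through (3), with $b=By$ and one term for each row of $B$.

Let $W$ be an optimal basic dual solution. Then $w^TW=f$, and $c^Ty\le W^Tb$ for all $y\ge0$. Since there are finitely many bases, $\|W\|\le K\|c\|$ for a constant $K$. Proposition 2(a) and the "if" part of Proposition 2(b) follow as before, and these are all that Proposition 3 needs. Hence Theorem 1 holds for this problem too.

## 5 Model Analysis

In this section we ask how far the hypothesis and the conclusion of Theorem 1 can be improved.

### 5.1 Moments on the Boundary

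The interior condition excludes some natural instances, such as a patient whose service duration is deterministic. The next result covers all instances in which the durations can be strictly positive.

**Theorem 2** *Suppose that, for some admissible $U^0$, all components of $U^0$ are positive with positive probability. Then $Z_D(s)=Z_P(s)$ for every $s$, and (7) holds.*

**Proof.** Let $\Pi$ be the orthogonal projection onto the kernel of $\Sigma-\mu\mu^T$, and let $A=\{\xi:\Pi(\xi-\mu)=0\}$. For every admissible $U$, this is the smallest affine subspace containing $U$ almost surely. Let $A_+=A\cap\mathbb R^n_+$, and let $\mathcal M_A$ be the set of moments of square integrable random vectors with values in $A_+$.

*Step 1: $m$ lies in the relative interior of $\mathcal M_A$.* Otherwise, a supporting hyperplane gives a quadratic $\varphi$ that is nonnegative and not identically zero on $A_+$, with $\mathbb E[\varphi(U^0)]=0$. Then $\varphi(U^0)=0$ almost surely, so $\varphi$ vanishes at a strictly positive point $\xi^0\in A$.

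This point is a local minimum of $\varphi$ on $A$. Hence, on $A$, $\varphi$ is a positive semidefinite form in $\xi-\xi^0$, and its zeros form an affine subspace. That subspace contains $U^0$ almost surely, so it equals $A$. This is a contradiction.

*Step 2: a majorant on $A_+$.* The worst case cost over random vectors in $A_+$ is a finite concave function on $\mathcal M_A$, and equals $Z_P(s)$ at $m$. By Step 1 it has a supergradient at $m$ (Rockafellar (1970), Theorem 23.4). Testing the supergradient inequality on constants gives a quadratic $q$ with $q\ge f$ on $A_+$ and $\mathbb E[q(U^0)]=Z_P(s)$.

*Step 3: extension to the orthant.* We use the compactness argument of Debreu (1952). For $(t,\xi)\ge0$, put

$$
G=\alpha t^2+t\beta^T\xi+\xi^T\Gamma\xi-t\,f(ts,\xi),\qquad R=\|\Pi(\xi-t\mu)\|^2 .
$$

Both functions are continuous and positively homogeneous of degree two. Moreover, $R=0$ implies $G\ge0$. For $t>0$ this follows from Step 2 by scaling. For $t=0$ it follows by taking limits along $(\eta,\xi+\eta\mu)$ as $\eta\downarrow0$.

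Fix $\epsilon>0$. On the compact set of nonnegative unit vectors with $G\le-\epsilon$, the function $R$ is bounded away from zero. Hence $G+\epsilon(t^2+\|\xi\|^2)+KR\ge0$ on the orthant for large $K$. At $t=1$, this says that

$$
q(\xi)+\epsilon(1+\|\xi\|^2)+K\|\Pi(\xi-\mu)\|^2\ge f(s,\xi)\qquad\text{for all }\xi\ge0 .
$$

Proposition 3 gives $Z_D(s)\le Z_P(s)+\epsilon(1+\operatorname{tr}\Sigma)$. Let $\epsilon\downarrow0$. The reverse inequality is Step 1 of Theorem 1. ∎

With no condition beyond feasibility of the moments, equation (7) is false.

**Example 1** Let $n=6$, $w=\mathbf 1$, $\Omega=\{s\ge0:\sum_js_j\le2\}$ and $\delta=1/30$. Define an injective affine map

$$
\Phi(x_1,x_2)=\big(x_1,\ \delta(4-x_1),\ \delta\ell_0,\ \delta\ell_1,\ \delta\ell_2,\ \delta\ell_3\big),\qquad
\ell_k=x_2-(2k+1)x_1+k(k+1).
$$

On the parabola $x_2=x_1^2$ we have $\ell_k=(x_1-k)(x_1-k-1)$. So $\Phi(i,i^2)\ge0$ for $i=0,\dots,4$.

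Let $N$ take the values $0,2,4$ with probabilities $\frac18,\frac34,\frac18$. Let $N'$ take the values $1,3$ with probability $\frac12$ each. Their first four moments are $(2,5,14,44)$ and $(2,5,14,41)$. Put

$$
U=\Phi(N,N^2),\qquad U'=\Phi(N',N'^2),\qquad(\mu,\Sigma)=m(U).
$$

Then $\mu=(2,2\delta,3\delta,\delta,\delta,3\delta)^T$ and $m(U')=(\mu,\Sigma-3rr^T)$, where $r=\delta(0,0,1,1,1,1)^T$.

*The admissible distribution is unique.* Any admissible vector satisfies the affine relations that $U$ satisfies. It therefore has the form $\Phi(V_1,V_2)$, where $(V_1,V_2)$ has the first and second moments of $(N,N^2)$. Nonnegativity gives $0\le V_1\le4$ and

$$
V_2-V_1^2\ge(V_1-k)(k+1-V_1),\qquad k=0,1,2,3 .
$$

Thus $V_2\ge V_1^2$, with strict inequality unless $V_1$ is an integer. Since $\mathbb E[V_2]=5=\mathbb E[V_1^2]$, we have $V_2=V_1^2$ and $V_1\in\{0,\dots,4\}$ almost surely. Now $V_1$ and $N$ share four moments on five points, so they have the same distribution.

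*The left side of (7) is at most $5/2$.* For $s=(2,0,0,0,0,0)^T$, the cost is

$$
6(U_1-2)^++5U_2+4U_3+3U_4+2U_5+U_6 .
$$

Its expectation is $\frac32+30\delta=\frac52$.

*The right side of (7) is at least $3$.* Take any feasible solution of $(S^2)$. The principal submatrix $\Gamma$ is copositive, and $W_j\ge(\xi_1-2)^+$ for every $j$ because $s\in\Omega$. By Proposition 2(a), the objective value is

$$
\mathbb E[q(U')]+3\,r^T\Gamma r\ \ge\ \mathbb E[f(s,U')]\ \ge\ 6\,\mathbb E[(N'-2)^+]=3 .
$$

### 5.2 Attainment

The passage to the limit $\rho\to\infty$ cannot be avoided in general, even for interior moments.

**Example 2** Let $n=1$, $w=1$, $\Omega=[0,1]$ and $(\mu,\Sigma)=(1,2)$, which is an interior point of $\mathcal M$. Every admissible $U$ satisfies $\mathbb E[(U-1)^+]=\frac12\mathbb E|U-1|\le\frac12$. The uniform distribution on $\{0,2\}$ is admissible and has cost $(2-s)/2\ge\frac12$. Hence $Z_{S^2}=\frac12$ by Theorem 1.

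Suppose that a feasible solution attains this value. Then $q=f$ at $\xi=0$ and at $\xi=2$. At each of these points, evaluating (3) on the flow of Proposition 1 gives

$$
(u-W)(p-1)-v(p^2-1)\ge0\qquad\text{for all }p\ge0 .
$$

The left side vanishes at $p=1$, so its derivative also vanishes there, which gives $W=u-2v$. But $W=0$ at $\xi=0$, while $W=2-s\ge1$ at $\xi=2$. The infimum in $(S^2)$ is therefore not attained.

## 6 Conclusion

With suitable multipliers, the copositive constraint of Kong et al. describes a queue whose waiting cost carries a small quadratic surcharge. Completing the square exhibits this surcharge, and one separating hyperplane then proves that the formulation is exact for interior moments. On the boundary, the program computes the worst case over asymptotically matching distributions. This agrees with the exact worst case under the positivity condition of Theorem 2, but not in general.
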